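# The Price of a Prior in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that trusts its prior explores less, and it pays for this when the prior is wrong. Majumdar (2023) proposed to measure such tradeoffs by the *prioritized risk*, and asked for optimal learners and for a theory covering reinforcement learning (RL). We characterize the prioritized regret of every episodic RL problem, for every prior. Up to an additive $\sqrt T$ and factors logarithmic in the horizon $T$ and in a covering number, it equals a coefficient defined by linear programs along a staircase in the plane. An explicit learner attains this value. The threshold $\sqrt T$ is intrinsic: just below it, the prioritized regret is NP-hard to approximate within any polylogarithmic factor. In that regime we show, for Gaussian observations and tabular MDPs, that it is governed by the cost of verifying a single guess with a plan fixed in advance.

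## 1. Introduction

A prior favors some environments over others. How well can one learner do on the favored environments, and what must it give up on the rest? Majumdar (2023) turned this question into a number by multiplying the risk at each environment $\theta$ by a prior weight $\pi(\theta)$ and taking the minimax value. That paper gave lower bounds for passively collected data and left three directions open: finding optimal learners, deciding whether a prior can change the optimal rate, and developing the framework for RL.

Interaction makes the tradeoff severe, because a learner must pay to find out that its prior is wrong. General theories cover the constant prior (Foster et al., 2021; 2023) and the limit $T\to\infty$ at a fixed environment (Graves & Lai, 1997). Finite-time tradeoffs are known for particular bandit families (e.g., Lattimore, 2015). We treat arbitrary problems and arbitrary priors.

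**Statement of contributions.**

- We define a *prioritized decision-estimation coefficient* and prove that it determines the prioritized regret of every problem with observed rewards, up to logarithmic factors and an additive $\sqrt T$ (Sec. 3). No regularity of the model or the prior is needed.
- We reduce learning to open-loop verification. For Gaussian observations and tabular MDPs, this gives a characterization without the $\sqrt T$ term (Sec. 4).
- We prove that below $\sqrt T$ no formula of the first kind exists unless NP = coNP (Sec. 5).
- We compute the tradeoff for an agent that trusts one simulator, and we exhibit a fixed prior that changes the optimal rate (Sec. 6).

## 2. Background: regret and prioritized regret

Let $\Theta$ be a set of environments and $\mathcal A$ a finite set of actions. In each of $T\ge2$ rounds, a possibly randomized learner $\sigma$ picks $a_t$, observes $o_t\sim P_\theta(\cdot\mid a_t)$, and incurs a loss $L(\theta,a_t)\in[0,1]$. In episodic RL, an action is a policy and an observation is a trajectory. For a prior $\pi:\Theta\to(0,1]$, define

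$$\mathcal R(\sigma,\theta)=\mathbb E_\theta\sum_{t=1}^T L(\theta,a_t),\qquad \mathcal R_{\rm prior}=\inf_\sigma\sup_\theta\ \pi(\theta)\mathcal R(\sigma,\theta).$$

The choice $\pi\equiv1$ gives the minimax regret. Throughout, $C$ denotes universal constants.

**Distance and size.** We use the Hellinger distance $D_a$, defined by
$$D_a^2(\theta,\theta')=1-\int\sqrt{dP_\theta(\cdot\mid a)\,dP_{\theta'}(\cdot\mid a)}.$$
Let $N\ge2$ be the least number such that $\Theta$ splits into at most $N$ cells with the following property. Within a cell, for every action, the observation laws differ by at most $T^{-2}$ in total variation and the losses differ by at most $1/T$. For tabular MDPs with $d$ parameters and episode length $H$, $\log N=O(d\log(dHT))$.

**Observed rewards.** We say that *rewards are observed* if $L(\theta,a)=f^\star_\theta-f_\theta(a)$, where $f_\theta(a)\in[0,1]$, $f_\theta^\star=\max_af_\theta(a)$, and

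$$|f_\theta(a)-f_{\theta'}(a)|\le3D_a(\theta,\theta').\tag{1}$$

This holds whenever the observation contains a reward with mean $f_\theta(a)$ that lies in $[0,1]$ or is Gaussian with unit variance.

**References.** A *reference* is a map $q:\mathcal A\to\Theta$. It describes the artificial environment that answers action $a$ as $q(a)$ would. We write $D_a(\theta,q)=D_a(\theta,q(a))$ and $f_q(a)=f_{q(a)}(a)$.

## 3. The prioritized decision-estimation coefficient

In this section rewards are observed. Full proofs of all theorems are in Appendix A.

### 3.1 Definition

Fix a reference $q$. Let $a^\star$ maximize $f_q$, and put

$$v=f_q(a^\star),\qquad g(a)=v-f_q(a),\qquad \Delta(\theta)=(f_\theta^\star-v)_+ .$$

By (1),

$$\big|L(\theta,a)-(f^\star_\theta-v)-g(a)\big|\le3D_a(\theta,q).\tag{2}$$

So while $\theta$ resembles $q$, its regret depends on two resources: the time $t$ that has passed, and the regret $b$ accumulated as measured by $g$.

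An *allocation* is a function $\eta:\mathcal A\to[0,\infty)$. It has *budget* $(t,b)$ if $\sum_a\eta(a)\le t$ and $\sum_a\eta(a)g(a)\le b$. A *staircase* is a sequence of pairs $(t,b)$ with $b\le t$ that starts at $(1,1)$, doubles one coordinate at each step, and ends at the first pair with $t>T/2$.

**Definition 3.1.** For a threshold function $K:\Theta\to(0,\infty)$, let

$$\mathrm{dec}_K(q;t,b)=\inf_{\eta\text{ of budget }(t,b)}\ \sup\Big\{\pi(\theta)\big(t\Delta(\theta)+b\big):\ \sum_a\eta(a)D_a^2(\theta,q)\le K(\theta)\Big\},$$

where $\sup\emptyset=0$. The *prioritized decision-estimation coefficient* is

$$\mathcal D_K=\sup_q\ \min_{\text{staircases}}\ \max_{(t,b)\text{ on the staircase}}\mathrm{dec}_K(q;t,b).$$

We write $\mathcal D$ when $K\equiv1$.

For finite $\Theta$, deciding whether $\mathrm{dec}_K(q;t,b)\le r$ is a linear feasibility problem. The staircase records the order of spending. A learner cannot start an expensive experiment until it has ruled out the high-prior environments that could not afford it.

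**Theorem 3.2 (Characterization).** *For every problem with observed rewards and every prior,*

$$\frac1C\big(\mathcal D+\sqrt T\big)\ \le\ \mathcal R_{\rm prior}+\sqrt T\ \le\ C\log^2(T)\log(NT)\big(\mathcal D+\sqrt T\big).$$

The next two subsections give the two halves in sharper form.

### 3.2 Implications for learning algorithms

Let $\Theta$ be finite and let $\mu$ be any positive probability vector on it. Set $K(\theta)=4\log(T/\mu(\theta))$. Let $B(\theta)$ be the least power of two that is at least $\mathcal D_K/\pi(\theta)+\sqrt{K(\theta)T}$. In round $s$, the learner does the following.

1. It computes the posterior predictive law $Q_s(\cdot\mid a)$ from $\mu$. For each $a$, it lets $q_s(a)$ be an environment whose law at $a$ is closest to $Q_s(\cdot\mid a)$ in Hellinger distance.
2. It forms $S_s=\{\theta:\sum_{j<s}\mathbb E_{a\sim p_j}D_a^2(\theta,q_j)\le K(\theta)\}$, where $p_j$ is the action distribution used in round $j$.
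3. On an optimal staircase for $q_s$, it takes the first pair $(t,b)$ with $t\Delta(\theta)+b>2B(\theta)$ for some $\theta\in S_s$. If there is none, it takes the last pair.
4. It takes an optimal allocation $\eta$ for that pair and samples $a_s\sim p_s$. Here $p_s$ is $\eta/(2t)$ with the remaining mass added at $a^\star$.

**Theorem 3.3 (Upper bound).** *For every $\theta$, this learner satisfies*

$$\mathcal R(\sigma,\theta)\le C\log^2(T)\Big(\frac{\mathcal D_K}{\pi(\theta)}+\sqrt{K(\theta)T}\Big).$$

The two weightings have different jobs. The prior $\pi$ controls exploration. The vector $\mu$ enters only through the description length $\log(1/\mu(\theta))$, as in Occam and PAC-Bayes bounds.

### 3.3 Implications for learning problems

**Theorem 3.4 (Lower bound).** *For arbitrary $\Theta$, we have $\mathcal D\le C(\mathcal R_{\rm prior}+\sqrt T)$.*

This bound has no logarithmic factor and does not involve $N$. Together, the results describe all achievable regret functions above $\sqrt T$. Given a target $F(\theta)\ge\sqrt T$, take $\pi=\sqrt T/F$. If some learner has regret at most $F$ everywhere, then $\mathcal D\le C\sqrt T$. Conversely, if $\mathcal D\le C\sqrt T$, then some learner achieves $F$ up to the logarithmic factors of Theorem 3.2.

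*Remark 3.5 (Bayes regret).* Let $\Theta$ be finite and let $\nu$ be any distribution on it. Up to the same factors, the optimal Bayes regret plus $\sqrt T$ equals
$$\inf_\pi\ (\mathcal D+\sqrt T)\,\mathbb E_\nu[1/\pi].$$
For one direction, average the bound $\mathcal R(\sigma,\theta)\le\mathcal R_{\rm prior}/\pi(\theta)$, which is attained up to arbitrarily small slack. For the other, given $\sigma$, take $\pi(\theta)=\sqrt T/(\sqrt T+\mathcal R(\sigma,\theta))$.

## 4. Prioritized regret below $\sqrt T$

The error in (2) can accumulate to order $\sqrt T$, so smaller regrets require a finer quantity. In this section the loss is arbitrary.

### 4.1 Reduction from learning to verification

A *plan* is a random sequence $a_1,\dots,a_T$ drawn before any observation is made. Given a reference $q$, set $I_t(\theta)=\sum_{s\le t}D^2_{a_s}(\theta,q)$. We say that $\theta$ is *refuted* once $I_t(\theta)>1$, and we charge each environment only until then.

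**Definition 4.1.** The *verification cost* is $\mathcal V=\mathcal V_1$, where

$$\mathcal V_x=\sup_q\ \inf_{\text{plans}}\ \sup_\theta\ \pi(\theta)\,\mathbb E\sum_{t=1}^TL(\theta,a_t)\mathbf 1\{I_{t-1}(\theta)\le x\}.$$

Repeating each action $k$ times and truncating at $T$ shows that

$$\mathcal V_{kx}\le k\,\mathcal V_x\qquad(k\in\mathbb N).\tag{3}$$

**Theorem 4.2.** *For every problem, $\mathcal R_{\rm prior}\le C\log(N)\log(NT)\,\mathcal V+4$. The learner draws only $O(\log N)$ plans.*

### 4.2 Matching lower bounds

Call a problem *log-linear of dimension $d$* if its densities have the form $h(o\mid a)\exp\langle\phi(\theta),\psi(a,o)\rangle$ with $\phi,\psi\in\mathbb R^d$. Any family of tabular MDPs with finitely many reward values and positive probabilities has this form, with $\psi$ counting transitions.

**Theorem 4.3.**

*(a) If $P_\theta(\cdot\mid a)=\mathcal N(m_\theta(a),I)$, with arbitrary means in any dimension, then $\mathcal V\le C\log(T)(\mathcal R_{\rm prior}+1)$.*

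*(b) If the problem is log-linear of dimension $d\ge1$ and $N<\infty$, then $\mathcal V\le Cd^4\log(T)(\mathcal R_{\rm prior}+1)$. This also holds for tabular MDPs with zero probabilities.*

Thus $\mathcal V+1$ and $\mathcal R_{\rm prior}+1$ have the same growth exponent in $T$, for every family of tabular MDPs and every prior.

*Remark 4.4 (The losses cannot all be removed).* Take $\pi\equiv1$.

Some dependence on $N$ is needed in Theorem 4.2. Let $\Theta=\mathcal A=[N]$ and $L=\mathbf 1\{a\ne\theta\}$, and observe $\mathrm{sign}(\theta-a)$. The minimax regret is of order $\min(T,\log N)$. Yet $\mathcal V\le4$: repeat a query that the reference answers with $0$, or else ask twice each of two adjacent queries that it answers with $+$ and $-$.

Some assumption is needed in Theorem 4.3. Let $\Theta=[k]$, $T=k^4$ and $\delta=(2T)^{-1/2}$. Action $j\in[k]$ gives a Bernoulli reward with mean $\frac12-\delta\mathbf 1\{\theta=j\}$. An extra action, the hint, gives reward $0$ and shows a uniform element of $[k]\setminus\{\theta\}$. One hint identifies an optimal action, so $\mathcal R_{\rm prior}\le\frac12$. But no environment is refuted by $(k-1)/2$ hints or fewer. A plan therefore either pays order $k$ for hints, or loses at least $(T-k)\delta/k$ on average over $\theta$. Hence $\mathcal V\ge T^{1/4}/C$.

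## 5. The threshold $\sqrt T$ is intrinsic

Below $\sqrt T$, ruling out one environment can make a particular action safe, and that action can rule out another environment. Such dependencies encode hard covering problems.

**Theorem 5.1.** *Fix $\epsilon>0$ and $p\ge1$. The input is a finite table of means for a Gaussian bandit with unit variance, a prior taking two values, and $T$ in unary. It is NP-hard to approximate $\mathcal R_{\rm prior}$ within a factor $\log^p(T|\Theta||\mathcal A|)$, even when $\mathcal R_{\rm prior}\ge T^{1/2-\epsilon}$.*

The coefficient $\mathcal D$ is a maximum, over references, of an efficiently computable quantity. Unless NP = coNP, no such formula satisfies Theorem 3.2 with $T^{1/2-\epsilon}$ in place of $\sqrt T$. A maximizing reference would certify the negative instances of our reduction.

## 6. Examples

### 6.1 Trusting a simulator

Suppose that rewards are observed and that the agent has a simulator $\theta_0\in\Theta$. Let $B^\star(W)$ be the least regret at $\theta_0$ among learners whose worst-case regret is at most $W$. Define

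$$G(\Delta,t)=\inf\Big\{\sum_a\eta(a)L(\theta_0,a):\ \sum_a\eta(a)\le t,\ \ \sum_a\eta(a)D_a^2(\theta,\theta_0)\ge1\text{ whenever }f^\star_\theta\ge f^\star_{\theta_0}+\Delta\Big\}$$

and $\Gamma(W)=\sup_{\Delta\ge W/T}G(\Delta,W/\Delta)$. This is a Graves–Lai program with deadlines: improvements of size $\Delta$ must be excluded by time $W/\Delta$.

**Proposition 6.1.** *If $W\ge\sqrt T$, then $\Gamma(CW)\le CB^\star(W)$. If in addition $\Theta$ is finite and $W$ is at least the minimax regret, then $B^\star(\lambda W)\le\lambda\Gamma(W)+1$, where $\lambda=C\log(T)\log(|\Theta|T)$.*

When excluding improvements of size $\Delta$ costs about $\Delta^{-\gamma}$, the tradeoff is $B^\star W^\gamma\approx T^\gamma$. This is an uncertainty principle of the kind Majumdar envisaged, together with a learner that attains it.

### 6.2 A prior that changes the rate

Consider a Gaussian bandit with a safe arm of mean $\frac12$ and a risky arm of mean $\frac12+\theta$, where $|\theta|\le\frac12$. Fix $\alpha>0$. Let $\pi(\theta)=\theta^\alpha$ for $\theta>0$ and $\pi(\theta)=1$ otherwise. We show that $\mathcal V$ is of order $r=T^{1/(2+\alpha)}$ for large $T$.

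A reference is now a number $q$, and $\theta$ is refuted within $1+9/(\theta-q)^2$ risky pulls.

- If $q\ge1/r$, pull the risky arm forever. Each $\theta$ pays $O(r)$.
- Otherwise, put $u=\max(|q|,1/r)$, pull the risky arm $\lceil10/u^2\rceil$ times, and then play safe. A negative $\theta$ pays $O(1/u)\le O(r)$, whether $|\theta|\le2u$ or not. A positive $\theta$ survives only if $\theta<2/r$, so its weighted cost is at most $T(2/r)^{1+\alpha}=O(r)$.

Conversely, take $q=-1/r$. With at least $r^2$ risky pulls, $\theta=-1/r$ pays at least $r$. With fewer, $\theta=1/r$ is never refuted and has weighted cost at least $r/2$.

By Theorems 4.2 and 4.3, $\mathcal R_{\rm prior}=T^{1/(2+\alpha)}$ up to logarithms. On the other hand, Proposition 6.1 with $\theta_0=-CW/T$ shows that worst-case regret $W=O(\sqrt T)$ forces prioritized regret of order $\sqrt T$. No learner attains both optimal rates.

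## 7. Related work

**The decision-estimation coefficient.** Foster et al. (2021) introduced this coefficient for minimax regret. Foster, Golowich & Han (2023) introduced the constrained version on which Definition 3.1 is modeled, and the lower bounds were refined by Glasgow & Rakhlin (2023) and Chen et al. (2024). That theory also has a gap between information thresholds of order $1$ and $\log N$. We borrow from it the use of improper references, online estimation, and simulation of the learner on a reference. Arbitrary priors, the staircase, and the counting argument behind Theorem 3.3 are new to our knowledge.

**Instance optimality and Pareto frontiers.** Graves & Lai (1997) and Dong & Ma (2023) identify the asymptotic regret at a fixed environment. Wagenmaker & Foster (2023) study how long it takes to reach that regime. Their goal is the exact constant, which our results do not give. Frontiers for specific families appear in Lattimore (2015), Locatelli & Carpentier (2018), Hadiji (2019), and Marinov & Zimmert (2021). The mechanism in Sec. 6.2 is Lattimore's. In passive estimation, such tradeoffs go back to Hodges & Lehmann (1952); see Armstrong et al. (2023) and Koenker & Gu (2026) for recent work.

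**Learning by verification.** Theorem 4.2 adapts the halving argument of Hegedűs (1995) for the extended teaching dimension to noisy observations and environment-dependent costs. Related ideas appear in Hanneke (2007), Amin et al. (2011), and Karnin (2016). Our proofs also use the metric median of Nemirovski & Yudin (1983), barycentric spanners (Awerbuch & Kleinberg, 2008), and standard square-root likelihood arguments (e.g., Zhang, 2006).

## 8. Discussion and conclusions

Above $\sqrt T$, the tradeoff between prior information and regret is described by time, reference regret, and the order in which the two are spent. Below $\sqrt T$, the identity of each experiment matters, and verification plans take over.

### 8.1 Future work

Our bounds differ by powers of $\log N$, and in Theorem 4.3(b) by a power of $d$. They settle the dependence on $T$ for parametric families in the regimes stated, but not the dependence on dimension, and they can be far apart for nonparametric classes. The learner of Sec. 3.2 solves linear programs indexed by all environments and policies. Efficient versions for structured RL problems remain to be found.

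## Appendix A. Proofs

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ reaches $x$ with probability at most $1/x$.

### A.1 Two lemmas

**Lemma A.1.** *Suppose that $\theta\mapsto\theta'$ maps one problem into another with the same actions. Suppose that it changes each observation law by at most $T^{-2}$ in total variation and each loss by at most $1/T$, and that $\pi(\theta)\le2\pi'(\theta')$. Then $\mathcal R_{\rm prior}\le2\mathcal R'_{\rm prior}+2$ and $\mathcal V\le12\mathcal V'+1$.*

*Proof.* The two interactions can be coupled to agree with probability at least $1-1/T$. Hence $\mathcal R(\sigma,\theta)\le\mathcal R'(\sigma,\theta')+2$.

For the second claim, map a reference $q$ to its image $q'$. Since $D^2\le{\rm TV}$, we have $D_a(\theta',q')\le D_a(\theta,q)+2/T$. So $I_t(\theta)\le1$ implies $I'_t(\theta')\le(1+2/\sqrt T)^2\le6$. Therefore $\mathcal V\le2\mathcal V_6'+1$, and (3) finishes the proof. ∎

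When $N<\infty$, choose from each cell an environment whose prior is at least half the supremum over that cell. We call these the *representatives*. Lemma A.1 applies to them. Restricting to them does not increase $\mathcal R_{\rm prior}$, $\mathcal V$ or $\mathcal D_K$.

Next, run a learner $\sigma$ against a reference $q$, and write $\mathbb P_q$ for the resulting law. Let $\ell_t(\theta)$ be the log-likelihood ratio of $\theta$ to $q$ after $t$ rounds, and set

$$Z(\theta)=\sum_{t=1}^TL(\theta,a_t)\mathbf 1\{\ell_{t-1}(\theta)\ge-1\}.$$

**Lemma A.2.**

*(a) $\mathbb E_qZ(\theta)\le e\,\mathcal R(\sigma,\theta)$.*

*(b) If $0<8\varepsilon\le u\le1$, then $\mathbb P_q(\exists t: I_t(\theta)\le\varepsilon,\ |\ell_t(\theta)|>u)\le256\varepsilon/u^2$.*

*(c) If a random time $\tau\le T$ satisfies $\mathbb E_qI_\tau(\theta)\le2^{-14}$, then with probability at least $3/4$ both $I_\tau(\theta)\le1$ and $\sum_{s\le\tau}L(\theta,a_s)\le Z(\theta)$.*

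*Proof.* (a) Bound the indicator by $e^{1+\ell_{t-1}}$ and change measure.

(b) Let $\rho$ be the last $t\le T$ with $I_t\le\varepsilon$. This is a stopping time if the filtration at time $t$ includes $a_{t+1}$. Stopped at $\rho$, the process
$$M_t=e^{\ell_t/2}\Big/\prod_{s\le t}\big(1-D^2_{a_s}(\theta,q)\big)$$
is a martingale of mean $1$, and the product is at least $1-\varepsilon$. Since $\mathbb E_qe^{\ell_\rho}\le1$, we get $\mathrm{Var}\,M_\rho\le(1-\varepsilon)^{-2}-1\le4\varepsilon$. By Doob's inequality, $\max_{t\le\rho}|M_t-1|\le u/8$ except with probability $256\varepsilon/u^2$. In that case $e^{\ell_t/2}\in[1-u/4,\,1+u/8]$, so $|\ell_t|\le u$.

(c) By Markov's inequality, $I_\tau\le2^{-11}$ except with probability $1/8$. Apply (b) with $u=1$ and $\varepsilon=2^{-11}$. ∎

### A.2 Proof of Theorem 3.3

Because $\Theta$ is finite, the infima in Definition 3.1 are attained. So the allocation used in round $s$ satisfies

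$$t\Delta(\theta)+b>B(\theta)\quad\Longrightarrow\quad\sum_a\eta(a)D_a^2(\theta,q_s)>K(\theta).\tag{4}$$

*Step 1: the true environment is retained.* Let $\theta^\star$ be the truth. Let $h_s$ be the squared Hellinger distance between $P_{\theta^\star}(\cdot\mid a)$ and $Q_s(\cdot\mid a)$, averaged over $a\sim p_s$. Then

$$\prod_{s\le n}e^{h_s}\sqrt{\frac{dQ_s}{dP_{\theta^\star}}(o_s\mid a_s)}$$

is a supermartingale. The product of the likelihood ratios is the ratio of the $\mu$-mixture likelihood to the true likelihood, so it is at least $\mu(\theta^\star)$. By Ville's inequality, $\sum_sh_s\le\log(T/\mu(\theta^\star))$ with probability at least $1-1/T$.

Replacing $Q_s$ by its nearest environment at most doubles its distance from $\theta^\star$. On the same event, therefore,

$$\sum_{s\le T}\mathbb E_{a\sim p_s}D_a^2(\theta^\star,q_s)\le K(\theta^\star),\tag{5}$$

and $\theta^\star\in S_s$ for all $s$.

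*Step 2: the cost of one round.* Since $B\ge1$, the pair $(1,1)$ never triggers the rule in step 3 of the algorithm. Moving to the next pair at most doubles $t\Delta(\theta)+b$. Hence the chosen pair satisfies

$$t\Delta(\theta)+b\le4B(\theta)\qquad\text{for all }\theta\in S_s.\tag{6}$$

By (2), whenever $\theta^\star\in S_s$,

$$\mathbb E_{a\sim p_s}L(\theta^\star,a)\le\frac{4B(\theta^\star)}t+3\,\mathbb E_{a\sim p_s}D_a(\theta^\star,q_s).\tag{7}$$

*Step 3: counting rounds.* If the rule was triggered in a round, pick one triggering $\theta$ and give the round the *type* $(B(\theta),t)$. We show that each type $(B,t)$ occurs at most $24t$ times.

Consider only environments with $B(\theta)=B$. Let $u_s$ be the largest value of $f^\star_\theta$ among those in $S_s$. This is nonincreasing in $s$. In a round of type $(B,t)$, the trigger and (6) give
$$2B<t(u_s-v)_++b\le4B.$$
In each of the following two cases, $\mathbb E_{a\sim p_s}D^2_a(\theta,q_s)\ge K(\theta)/(2t)$.

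- **(i)** $f_\theta^\star\ge u_s-B/t$. Then $t\Delta(\theta)+b>B$, and (4) applies.
- **(ii)** $f_\theta^\star\le u_s-7B/t$. Then $f_\theta(a^\star)\le v-3B/t$. By (1), $D^2_{a^\star}(\theta,q_s)\ge B^2/t^2\ge K(\theta)/t$, and $p_s(a^\star)\ge1/2$.

Split the rounds of this type into consecutive batches of $2t+1$. An environment that satisfies (i) or (ii) throughout a complete batch is removed by the end of that batch.

Suppose that a ninth batch begins, and let $u^{(i)}$ be the value of $u_s$ at the first round of batch $i$. Case (i) gives $u^{(i+1)}<u^{(i)}-B/t$ for $i\le8$. Hence $u^{(9)}<u^{(2)}-7B/t$. The environment attaining $u^{(9)}$ then satisfies (ii) throughout the first batch, so it has already been removed. This is a contradiction. The type therefore occurs at most $8(2t+1)\le24t$ times.

*Step 4: summation.* Since $t\Delta+b\le2T$, every type has $B<T$. So there are $O(\log^2T)$ types. The first term of (7) sums to at most $96B(\theta^\star)$ over each type. It sums to at most $8B(\theta^\star)$ over the untriggered rounds, where $t>T/2$. By (5) and Cauchy–Schwarz, the second term sums to at most $3\sqrt{K(\theta^\star)T}$. The failure event contributes at most $1$. ∎

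### A.3 Proofs of Theorems 3.4 and 3.2

A staircase can be *rescaled* by a power of two $m$. Multiply all its pairs by $m$, prepend a path from $(1,1)$ to $(m,m)$ with $b\le t$, and cut at the first pair with $t>T/2$. On the prepended part, $\mathrm{dec}_K\le2m$.

*Proof of Theorem 3.4.* Fix $\sigma$ and $q$, and let $G_t=\sum_{s\le t}g(a_s)$ under $\mathbb P_q$. Build a staircase as follows. At $(t,b)$, double $t$ if $\mathbb P_q(G_t\le b)\ge1/2$, and double $b$ otherwise. Since $G_t\le t$, this keeps $b\le t$. By monotonicity of $G$, every visited pair satisfies

$$\mathbb P_q(G_{t/2}\le b)\ge\tfrac12\ \text{ if }t>1,\qquad\mathbb P_q(G_t>b/2)\ge\tfrac12\ \text{ if }b>1.\tag{8}$$

Fix such a pair, and let $\tau$ be the last $s\le t$ with $G_s\le b$. Let $\eta_0$ consist of the expected action counts up to time $\tau$, plus mass $t$ at $a^\star$. With $m=2^{15}$, the allocation $\eta=2^{14}\eta_0$ has budget $(mt,mb)$.

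Suppose that $\sum_a\eta(a)D_a^2(\theta,q)\le1$. The mass at $a^\star$ and (1) give $f^\star_\theta\ge v-3/\sqrt t$. Also $\mathbb E_qI_\tau(\theta)\le2^{-14}$. On the event of Lemma A.2(c), inequality (2) and Cauchy–Schwarz give

$$Z(\theta)\ge\tau\Delta(\theta)+G_\tau-6\sqrt t .$$

The first event in (8) implies $\tau\ge t/2$. The second implies $G_\tau\ge b/2-1$. Each intersects the event of Lemma A.2(c) with probability at least $1/4$. Since $Z\ge0$, Lemma A.2(a) yields

$$t\Delta(\theta)+b\le C\big(\mathcal R(\sigma,\theta)+\sqrt T\big).$$

When $t=1$ or $b=1$, the corresponding term is bounded trivially.

Thus $\mathrm{dec}_1(q;mt,mb)\le C(\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta)+\sqrt T)$. Rescaling the staircase by $m$ proves the theorem. ∎

*Proof of Theorem 3.2.* The left inequality is Theorem 3.4. For the right one, apply Theorem 3.3 to the representatives with uniform $\mu$, and then apply Lemma A.1. With $K=4\log(NT)$, this gives

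$$\mathcal R_{\rm prior}\le C\log^2(T)\big(\mathcal D_K+\sqrt{KT}\big).$$

Let $m\in[K,2K)$ be a power of two. Multiplying allocations by $m$ shows that $\mathrm{dec}_K(q;mt,mb)\le m\,\mathrm{dec}_1(q;t,b)$. Rescaling staircases gives $\mathcal D_K\le2K\max(\mathcal D,2)$. ∎

### A.4 Proof of Theorem 4.2

By Lemma A.1, we may work with the representatives. Put $\Lambda=\log(NT)$. Let $S_t$ be the set of environments whose likelihood has been at least $e^{-2\Lambda}$ times the maximal likelihood at all times up to $t$.

For each $\theta$, the square root of its likelihood ratio to the truth $\theta^\star$, multiplied by $\exp\sum_{s\le t}D^2_{a_s}(\theta,\theta^\star)$, is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ we have, for all $t$,

$$\theta^\star\in S_t\qquad\text{and}\qquad\sum_{s\le t}D_{a_s}^2(\theta,\theta^\star)<2\Lambda\ \text{ for all }\theta\in S_t.\tag{9}$$

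The learner works in phases. Let $S$ be the current set at the start of a phase. For $\theta\in S$, let $r_a(\theta)$ be the radius of the smallest closed $D_a$-ball around $\theta$ that contains more than half of $S$. Let $q(a)$ minimize $r_a$ over $S$.

The learner draws an optimal plan for $q$ at threshold $k=\lceil32\Lambda\rceil$ and follows it until $|S_t|\le\frac23|S|$. If $S_t$ becomes empty, it acts arbitrarily. There are at most $1+\log_{3/2}N$ phases.

Assume (9). The majority balls around $q(a)$ and $\theta^\star$ intersect, so $D_a(\theta^\star,q)\le2r_a(\theta^\star)$. Hence, for every $a$, at least half of the $\theta\in S$ satisfy

$$D_a(\theta,\theta^\star)\ge\tfrac12D_a(\theta^\star,q).\tag{10}$$

Let $I$ be the sum of $D_a^2(\theta^\star,q)$ over the rounds of the phase so far. Let $X(\theta)\in[0,I]$ be the part of this sum from rounds in which (10) holds. The average of $X$ over $S$ is at least $I/2$, so at least a third of $S$ has $X\ge I/4$. These environments have $\sum D_a^2(\theta,\theta^\star)\ge I/16$. By (9), the phase has ended once $I>32\Lambda$.

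Consequently, the loss in the phase is at most the amount that Definition 4.1 charges $\theta^\star$ at threshold $k$. Each plan is drawn afresh, so this charge has conditional expectation at most $\mathcal V_k/\pi(\theta^\star)\le k\mathcal V/\pi(\theta^\star)$. Sum over the phases and add $1$ for the failure of (9). ∎

### A.5 Proof of Theorem 4.3

Fix $\sigma$ and $q$.

**Part (a).** Take as the plan the actions of $\sigma$ in a simulation against $q$. Let
$$U_t=\sum_{s\le t}\|m_\theta(a_s)-m_{q(a_s)}(a_s)\|^2.$$
Since $D^2=1-e^{-\|m-m'\|^2/8}$, we have $U_t\le16I_t$ whenever $I_t\le1/2$.

For $\lambda=2\log T$, the process $\exp(-\lambda\ell_t-\lambda(1+\lambda)U_t/2)$ is a $\mathbb P_q$-martingale. By Ville's inequality, with probability at least $1-1/T$,

$$-\ell_t\le\tfrac12+(\log T+\tfrac12)U_t\qquad\text{for all }t.$$

On this event, $\ell_t\ge-1$ whenever $I_t\le x:=1/\lceil32\log(eT)\rceil$. By Lemma A.2(a), the expected charge to $\theta$ at threshold $x$ is at most $e\mathcal R(\sigma,\theta)+1$. Now apply (3).

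**Part (b).** By Lemma A.1 we may assume that $\Theta$ is finite. The same lemma, used in both directions, lets us mix each probability vector of a tabular MDP with a tiny multiple of the uniform vector while keeping $L$ unchanged. This removes zero probabilities.

A single simulation may rule out an environment by luck, so we interleave many simulations. Put $k=d+1$ and $\varepsilon=2^{-12}k^{-3}$. Call a run *irregular for $\theta$* if $I_t(\theta)\le\varepsilon$ and $|\ell_t(\theta)|>1/k$ for some $t$. By Lemma A.2(b), this has probability at most $1/(16k)$.

By the law of large numbers, for every large even $M$ there are $M$ runs of $\sigma$ against $q$ such that, for each $\theta$:

- at most $M/(8k)$ of the runs are irregular for $\theta$;
- the values $Z(\theta)$ sum over the runs to at most $M(e\mathcal R(\sigma,\theta)+1)$.

*Merging.* We build one long sequence by repeatedly appending the next unused action of some run. Call $\theta$ *active* while the sum of $D^2_a(\theta,q)$ over the merged sequence is at most $J=\varepsilon M/(8k)$.

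At each step, consider the vectors $(\phi(\theta),1)$ of the active environments. Among them choose a basis of their span with maximal volume, and call the corresponding environments *leaders*. There are at most $k$ leaders. By Cramer's rule, every active vector is a combination of the leaders' vectors with coefficients in $[-1,1]$. In each run, $\ell_t(\theta)$ is linear in $(\phi(\theta),1)$. So if all leaders have $|\ell|\le1/k$ at the current position of a run, then all active environments have $|\ell|\le1$ there.

A given leader has $I>\varepsilon$ at the current position of at most $M/(8k)$ runs, and it is irregular in at most $M/(8k)$ runs. So the condition on the leaders fails in at most $M/4$ runs. While the merged sequence is shorter than $MT/2$, fewer than $M/2$ runs are exhausted. We can therefore always advance a run in which the condition holds, until the length reaches $MT/2$.

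The steps at which $\theta$ is active form a prefix of the sequence. Each loss in this prefix is counted in $Z(\theta)$ for its own run. The prefix thus has total loss at most $M(e\mathcal R(\sigma,\theta)+1)$.

*Thinning.* Keep each action independently with probability $p=2\log(eT)/J$, which is at most $1$ for large $M$. Truncate or pad the result to length $T$. For weights $x_j\in[0,1]$, the sum $X$ of the kept weights satisfies

$$\mathbb Ee^{-X}\le\exp\Big(-\frac p2\sum_jx_j\Big).\tag{11}$$

With all $x_j=1$, this shows that padding is needed with probability at most $1/T$. With $x_j=D^2_{a_j}(\theta,q)$, it shows that if $\theta$ ever becomes inactive, then the kept part of its prefix refutes it, except with probability $1/T$. The expected charge to $\theta$ is therefore at most

$$pM\big(e\mathcal R(\sigma,\theta)+1\big)+2\le Ck^4\log(T)\big(\mathcal R(\sigma,\theta)+1\big).\qquad∎$$

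### A.6 Proof of Theorem 5.1

We use the following consequence of Dinur & Safra (2004). Consider a monotone formula of size $n$ that is an AND of *clauses*, each an OR of *terms*, each an AND of variables. Let OPT be the least number of true variables in a satisfying assignment. Given $k$, it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>k\,2^{\sqrt{\log n}}$.

We may assume that $\mathrm{OPT}\ge1$, that $n$ is large, and that $n$ exceeds the total number of variables, terms and clauses. Fix a large integer $\kappa$ and put

$$u=n^{-\kappa},\qquad s=u/n^4,\qquad T=n^4/s^2=n^{2\kappa+12}.$$

There are two special arms $0$ and $h$, one arm for each variable, and one arm for each term. The table gives the means minus $\frac12$.

| Environment | Arm $0$ | Arm $h$ | Variable arms | Term arms | Prior |
|---|---|---|---|---|---|
| $\theta_0$ | $0$ | $-s$ | $-u$ | $0$ | $1$ |
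| $\gamma_i$, for each variable $i$ | $0$ | $-s$ | $-2u$ at $i$, else $-u$ | $-s$ if the term contains $i$, else $0$ | $1$ |
| $\beta_c$, for each clause $c$ | $0$ | $s$ | $-u$ | $-s$ if the term is in $c$, else $0$ | $n^{-5}$ |

*Upper bound.* Fix an optimal assignment. Pull the arm of each true variable $Cu^{-2}\log T$ times. If one appears to be at $-2u$, play arm $0$ forever. Otherwise, for each clause, pull one satisfied term $Cs^{-2}\log T$ times. If one appears to be at $-s$, play $h$ forever, and otherwise play $0$ forever.

All tests are correct with probability at least $1-1/T$. In that case $\theta_0$ and the $\gamma_i$ lose only on variable arms, and each $\beta_c$ loses at most $C(n/s)\log T$. Hence $\mathcal R_{\rm prior}\le C\,\mathrm{OPT}\log(T)/u$.

*Lower bound.* Take $q\equiv\theta_0$ and any action sequence. Recall that $D^2$ is at most one eighth of the squared difference of means. Call a variable *tested* if its arm is pulled at least $u^{-2}$ times. Call a term tested if its arm is pulled at least $s^{-2}/n$ times. Consider the first of the following cases that holds.

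1. Arm $h$ is pulled at least $s^{-2}$ times. Then $\theta_0$ pays at least $n^4/u$.
2. Some clause $c$ has no tested term. Then $\beta_c$ is never refuted, and its weighted cost is at least $n^{-5}s(T-s^{-2})\ge n^3/(2u)$.
3. A tested term contains an untested variable $i$. Then $\gamma_i$ remains unrefuted during the first $s^{-2}/n$ pulls of terms containing $i$, and it pays at least $n^3/u$.
4. Otherwise, the tested variables satisfy the formula, and $\theta_0$ pays at least $\mathrm{OPT}/u$.

There are at most $n$ environments. For a random plan, either case 4 has probability at least $1/2$, or some environment has expected weighted cost at least $n^2/(4u)$. In both situations $\mathcal V\ge\mathrm{OPT}/(2u)$.

By Theorem 4.3(a), $u\mathcal R_{\rm prior}$ is within a factor $O(\log T)$ of OPT. Finally, $\mathcal R_{\rm prior}\ge T^{1/2-\epsilon}$ once $\kappa$ and $n$ are large enough. ∎

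### A.7 Proof of Proposition 6.1

Throughout, $q\equiv\theta_0$.

*Lower bound.* Let $\sigma$ have worst-case regret at most $W$. Fix $\Delta\in[2^{17}W/T,\,1]$ and put $t=\lceil7W/\Delta\rceil\le T$. Let $\eta_0$ be the expected action counts of the first $t$ rounds under $\theta_0$.

Suppose that $f^\star_\theta\ge f^\star_{\theta_0}+\Delta$ and $\sum_a\eta_0(a)D_a^2(\theta,\theta_0)\le2^{-14}$. Then Lemma A.2 and (2) give $eW\ge\frac34(t\Delta-3\sqrt t)\ge3W$, which is false. So $2^{14}\eta_0$ is feasible for $G(\Delta,2^{17}W/\Delta)$, and it costs at most $2^{14}\mathcal R(\sigma,\theta_0)$.

*Upper bound.* If $\Gamma(W)>W$, a learner with worst-case regret at most $2W$ suffices. Otherwise put $\Lambda=\log(|\Theta|T)$. For $j=0,1,\dots$ with $2^{-j}\ge W/T$, let $\eta_j$ be optimal for $G(2^{-j},2^jW)$.

In block $j$, play each action $a$ an independent Poisson number of times with mean $6\Lambda\eta_j(a)$. After the last block, play an action that is optimal for $\theta_0$. As soon as $\theta_0$ leaves the set $S_t$ of Sec. A.4, switch to a learner with worst-case regret at most $2W$.

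By (9), the regret at $\theta_0$ is at most $C\Lambda\log(T)\Gamma(W)+1$.

For any other $\theta$, we bound the loss before the switch using the three terms of (2).

- The $g$ terms contribute at most $C\Lambda\log(T)W$ in expectation.
- On (9), the Hellinger terms contribute at most $3\sqrt{T(2\Lambda+1)}$.
- If no block has $2^{-j}\le\Delta(\theta)$, then $T\Delta(\theta)\le2W$. Otherwise, take the first such block. The analogue of (11) for Poisson counts shows that this block collects information at least $2\Lambda$, except with probability $1/T$. By (9), the switch has occurred by the end of the block. The expected length of the blocks up to that point is at most $24\Lambda W/\Delta(\theta)$, so the $\Delta$ terms contribute at most $24\Lambda W$.

Adding $2W$ for the rounds after the switch and $2$ for the failure events gives worst-case regret at most $\lambda W$. ∎
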